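# Last-Iterate Feasibility of Distributed Buffering Drift-Plus-Penalty and Its Optimal Exponent 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the buffering drift-plus-penalty (B-DPP) algorithm for distributed convex optimization with coupled inequality constraints over time-varying directed networks. B-DPP is known to make the running average of its decisions feasible in finite time. We ask whether the decisions themselves become feasible. With the original parameters they need not: on a two-agent linear program, varying mixing weights cause a violation of fixed size infinitely often, whichever vanishing buffer is used. We then show that a change of parameters suffices. For nonsmooth, merely convex problems, every decision is feasible after finitely many iterations, and its objective error is $O(t^{-1/3}\ln^\kappa t)$ for any chosen $\kappa>2$. The new parameters require no knowledge of the problem or the network. Finally, we prove that no parameter sequences give a worst-case last-iterate error of $o((t\ln t)^{-1/3})$. The optimal last-iterate exponent of B-DPP is therefore exactly $1/3$.

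## I. Introduction

In distributed resource allocation, agents minimize a sum of private costs while their total consumption must respect shared capacities. When the allocation is computed online, each agent applies the decision it has just obtained. A capacity such as a power or bandwidth limit must then hold for that decision. An overload in one period is not repaired by slack in another.

For merely convex problems over time-varying networks, the usual guarantees concern averages of past decisions [1]–[3]. The B-DPP algorithm of Wang, Zhu, Ou, and Lu [1] is a distributed form of the drift-plus-penalty method [4] that adds a buffer to each virtual queue. It attains an $O(1/\sqrt t)$ ergodic rate. If the buffer constant exceeds a threshold determined by the problem and the network, the running average is also feasible after finitely many iterations.

Less is known without averaging. On fixed networks, non-ergodic $O(1/\sqrt t)$ rates are obtained in [5] by building averaging into the update, and in [6] for affine coupling. On time-varying digraphs, the $O(1/t)$ dual rate of [7] needs strong convexity. The primal decomposition method of [8] handles general convex problems on random undirected graphs. It needs a bound on the optimal multiplier, its rate of exact convergence is $O(1/\ln t)$ for the best iterate, and its feasibility is asymptotic. The methods of [9], [10] keep the iterates feasible, but are designed for affine coupling.

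This leaves a natural question about the buffer in [1]: can it make the decisions themselves feasible, and at what cost? We answer it as follows.

1. With new parameters and unchanged updates, the *last iterate* of B-DPP is feasible from a finite time onward, and its objective error is $t^{-1/3}$ up to logarithms. To our knowledge, neither a polynomial rate nor finite-time feasibility was known for unaveraged iterates with nonsmooth, merely convex costs and nonlinear coupling over time-varying digraphs.
2. Any positive buffer constant works, so the agents need no Slater constant, multiplier bound, or network information.
3. The parameters of [1] lie exactly on the boundary of last-iterate convergence within their natural family. There, a varying network can sustain a constant violation.
4. The exponent $1/3$ cannot be improved by *any* parameter sequences, monotone or not.

Section II states the problem, and Section III develops the new parameters. Section IV gives the convergence result. Section V gives the lower bounds, and Section VI concludes.

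## II. Problem Formulation

The agents $i\in\mathcal V=\{1,\dots,N\}$ solve

$$
\min_{x\in X}\ f(x):=\sum_{i=1}^N f_i(x_i)\quad\text{subject to}\quad g(x):=\sum_{i=1}^N g_i(x_i)\le \mathbf 0, \tag{1}
$$

where $X=X_1\times\dots\times X_N$, $X_i\subset\mathbb R^{d_i}$, and $g_i$ takes values in $\mathbb R^p$. We write $\bar g=g/N$ and use $[\cdot]_+$ for the componentwise positive part.

**Assumption 1.** Problem (1) has the following properties.

1. Each $X_i$ is compact and convex, with diameter at most $R$.
2. On $X_i$, the function $f_i$ and the components of $g_i$ are convex and $L$-Lipschitz, and $\|g_i\|\le F$.
3. There are $\hat x\in X$ and $\epsilon>0$ with $g(\hat x)\le-\epsilon\mathbf 1$.

Lipschitz continuity is the only addition to the assumptions of [1]. It is automatic when the functions are convex on a neighborhood of $X_i$. Under Assumption 1, problem (1) has a solution $x^*$ with value $f^*$. It also has a multiplier $\lambda^*\ge\mathbf 0$ such that $f+\langle\lambda^*,g\rangle\ge f^*$ on $X$ and $\|\lambda^*\|\le NLR/\epsilon$.

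At time $t$, the agents communicate over a digraph $(\mathcal V,\mathcal E_t)$ using a nonnegative matrix $W_t=[w_{ij,t}]$. Here $w_{ij,t}>0$ exactly when $i=j$ or $(j,i)\in\mathcal E_t$.

**Assumption 2.** For some $B\ge1$, each graph $(\mathcal V,\bigcup_{t=kB+1}^{(k+1)B}\mathcal E_t)$, $k\ge0$, is strongly connected.

**Assumption 3.** Each $W_t$ is doubly stochastic, and its positive entries are at least $a>0$.

These assumptions imply geometric mixing [11]. There are $c_W>0$ and $\beta\in(0,1)$, depending only on $N,B,a$, such that

$$
\big|[W_tW_{t-1}\cdots W_s]_{ij}-1/N\big|\le c_W\beta^{t-s},\qquad t\ge s\ge1. \tag{2}
$$

## III. Algorithm Development

We first recall B-DPP. Given positive sequences $V_t,\eta_t,\gamma_t$, agent $i$ starts from $x_{i,0}\in X_i$ and $\mu_{i,0}=\mathbf 0$, and computes

$$
\hat\mu_{i,t}=\sum_j w_{ij,t}\,\mu_{j,t}, \tag{3}
$$

$$
x_{i,t+1}=\arg\min_{x_i\in X_i}\big\{V_{t+1}f_i(x_i)+\langle\hat\mu_{i,t},g_i(x_i)\rangle+\eta_{t+1}\|x_i-x_{i,t}\|^2\big\}, \tag{4}
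$$

$$
\mu_{i,t+1}=[\hat\mu_{i,t}+g_i(x_{i,t+1})]_++\gamma_{t+1}\mathbf 1. \tag{5}
$$

The choice in [1] is $V_t=\sqrt t$, $\eta_t=t$, and $\gamma_t=C/\sqrt t$.

Let $x_t=(x_{1,t},\dots,x_{N,t})$ and $m_t=\frac1N\sum_i\mu_{i,t}$. To isolate the effect of the network, we feed the same decisions into one fictitious central queue:

$$
q_0=\mathbf 0,\qquad q_t=[q_{t-1}+\gamma_{t-1}\mathbf 1+\bar g(x_t)]_+,\qquad\gamma_0:=0. \tag{6}
$$

The next lemma is in the spirit of the approximate multipliers of Valls and Leith [12].

**Lemma 1.** Suppose Assumptions 1–3 hold. There is a constant $D$, depending only on $N,B,a,F$, such that for all positive parameter sequences and all $i,t$,

$$
m_t\ge q_t,\qquad \|\hat\mu_{i,t}-q_t-\gamma_t\mathbf 1\|_\infty\le D. \tag{7}
$$

*Proof.* Fix one coordinate. By (5), $|\mu_{i,t+1}-\hat\mu_{i,t}-\gamma_{t+1}|\le F$. Unrolling this recursion and using (2) gives $|\hat\mu_{i,t}-m_t|\le D_0:=NFc_W/(1-\beta)$.

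Put $d_t=m_t-\gamma_t-q_t$, so that $d_0=0$. Convexity gives $m_{t+1}-\gamma_{t+1}\ge[m_t+\bar g(x_{t+1})]_+$, and hence $d_t\ge0$ by induction. If $m_t\ge D_0+F$, no local queue is truncated in (5), so $d_{t+1}\le d_t$. Otherwise, $d_{t+1}\le m_t+F\le D_0+2F$. Thus $D=2D_0+2F$ works. ∎

Lemma 1 suggests how to choose the parameters. The following discussion is only motivation. The pair $(x_t,q_t/V_{t+1})$ follows a perturbed descent-ascent iteration, which on a linear program tends to circle the saddle point. The growth of $V_t$ supplies weak friction in the dual variable. Three errors then compete over $t$ iterations:

- Building a queue of size $V_t$ costs about $V_t/t$ per iteration.
- The primal stepsize is of order $V_t/\eta_t$, which leaves an optimization error of about $\eta_t/(tV_t)$.
- The discrepancy in (7) moves each decision by about $1/\eta_t$. If these moves are in phase with the circling, they add up to $t/\eta_t$.

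The product of the three terms is $1/t$, so their maximum is at least $t^{-1/3}$. The parameters of [1] make the first two terms $t^{-1/2}$ and leave the third constant.

We therefore take

$$
V_t=t^\theta,\qquad \eta_t=t^{2\theta},\qquad \gamma_t=Ct^{-r}\ln^\kappa(t+1),\qquad r=\min\{2\theta-1,\,1-\theta\}, \tag{8}
$$

with $\theta\in(1/2,1)$, $\kappa>2$, and $C>0$. The choice $\theta=2/3$ gives $r=1/3$.

**Remark 1.** Tightening a constraint to remove cumulative violation is a familiar device [13]. In (8), the buffer instead has to dominate the amplitude of the oscillation at every step. Since no running average is needed, agent $i$ stores $d_i+p$ numbers rather than $2d_i+p$.

## IV. Convergence Analysis

The following theorem gives finite-time feasibility and a convergence rate for the decisions $x_t$.

**Theorem 1.** Suppose Assumptions 1–3 hold and the parameters are given by (8). There are $t_1$ and $C_f$ such that, for every $t\ge t_1$,

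$$
g(x_t)\le-\tfrac N2\gamma_t\mathbf 1, \tag{9}
$$

$$
0\le f(x_t)-f^*\le C_f\,t^{-r}\ln^\kappa t. \tag{10}
$$

Both constants depend only on $N,B,a,p,R,L,F,\epsilon,\theta,\kappa,C$. In particular, $\theta=2/3$ gives feasible decisions with objective error $O(t^{-1/3}\ln^\kappa t)$.

*Proof.* See Appendix A. ∎

By (9), the total violation $\sum_{t\ge1}\|[g(x_t)]_+\|$ is finite, with no credit given for slack. Neither the solution nor the multiplier is assumed to be unique. Table I compares Theorem 1 with the closest results. The faster rates in the table require averaging, a fixed network, or strong convexity.

**Table I. Comparison with related results**

| | Network | Problem | Rate | Finite-time feasibility |
|---|---|---|---|---|
| [6] | fixed, undirected | convex, affine coupling | $O(t^{-1/2})$, last iterate | not shown |
| [7] | varying, directed | strongly convex | $O(t^{-1})$, dual | not shown |
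| [8] | random, undirected | convex | $O(1/\ln t)$, best iterate | not shown |
| [1] | varying, directed | convex | $O(t^{-1/2})$, average | average, large $C$ |
| Theorem 1 | varying, directed | convex | $O(t^{-1/3}\ln^\kappa t)$, last iterate | last iterate, any $C$ |

**Remark 2.** The proof uses the network only through Lemma 1. Theorem 1 therefore also holds if (4) uses any nonnegative vector within a fixed distance of $\hat\mu_{i,t}$, such as a rounded or boundedly delayed reading. The constants then depend on that distance.

**Remark 3.** The proof compares B-DPP with proximal point trajectories [14] and bounds their speed. Estimates of successive differences are standard for anchored methods; see [15], [16] for recent last-iterate results. There the anchor damps all variables, whereas here only the dual variable is damped. We transfer the damping through a cross term, as in hypocoercivity [17]. To restart the comparison without losing a constant factor each time, we adapt Brézis's regularizing estimate for gradient flows [18].

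## V. A Two-Agent Example

The lower bounds come from a small resource allocation problem. Agent 1 chooses $x\in[-1,1]$, starts at $x_0=0$, and has cost $f_1(x)=-bx$. Agent 2 supplies one unit of resource, with $X_2=\{0\}$, $f_2=0$, and $g_2=-1$. There are two versions:

- $\mathcal P(b)$, for $b\in\{1,2\}$, has $g_1(x)=x+1$. Thus $g(x)=x$ and $x^*=0$.
- $\mathcal P_0(b)$, for $b\in(0,1]$, has $g_1=0$. Thus $x^*=1$.

Call a network *admissible* if

$$
W_t=\begin{pmatrix}1-w_t&w_t\\ w_t&1-w_t\end{pmatrix},\qquad w_t\in[1/20,\,1/2]. \tag{11}
$$

Such a network is symmetric and connected at every time. All these instances satisfy Assumptions 1–3 with common constants, and they also satisfy the assumptions of [1].

**Theorem 2.** Let $V_t=\sqrt t$ and $\eta_t=t$, and let $\gamma_t$ be any positive sequence tending to zero. There is an admissible network on which B-DPP, applied to $\mathcal P(1)$, has $g(x_t)>1/2000$ for infinitely many $t$.

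*Proof.* See Appendix B. ∎

Let $\mathrm{err}_t$ be the supremum of $\max\{f(x_t)-f^*,\,g(x_t)\}$ over the above problems and all admissible networks.

**Theorem 3.** There is an absolute constant $c_0>0$ such that, for all positive sequences $V_t,\eta_t,\gamma_t$,

$$
\limsup_{t\to\infty}\ (t\ln t)^{1/3}\,\mathrm{err}_t\ge c_0. \tag{12}
$$

If $V_t,\eta_t,r$ are as in (8) and $\gamma_t$ is any positive sequence tending to zero, then also

$$
\limsup_{t\to\infty}\ t^r\ln t\cdot\mathrm{err}_t>0. \tag{13}
$$

*Proof.* See Appendix C. ∎

Theorem 1 holds uniformly over these instances. Hence $1/3$ is the optimal worst-case exponent, and the exponent $r$ is exact for each $\theta$. Since $\mathrm{err}_t$ allows infeasible decisions, demanding exact feasibility costs at most logarithmic factors.

**Remark 4.** The mechanism behind both theorems is resonance. Away from the boundaries, the update preserves area in the plane of decision and mean queue. Each choice of weight enlarges the set of reachable states, so that set cannot stay in a thin strip around $x^*$. Resonance of primal-dual learning in a changing environment is studied in [19]. Here the problem is fixed, and the network alone supplies the forcing.

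**Remark 5.** Convergence of the iterates of a related proximal method is stated in [20], without a last-iterate rate. That argument uses the property that the Lagrangian gap relative to a saddle point vanishes only at solutions. For $\mathcal P(b)$ this gap vanishes identically, so the argument does not apply.

## VI. Conclusion

The buffer of B-DPP can make every decision feasible from a finite time onward, without averaging, strong convexity, or knowledge of problem constants. This fails with the original parameters and holds for $V_t=t^\theta$, $\eta_t=t^{2\theta}$ with any $\theta\in(1/2,1)$. The best last-iterate exponent over all parameter sequences is $1/3$. A polylogarithmic gap remains between the upper and lower bounds. The lower bound concerns B-DPP with prescribed parameters, and does not cover adaptive parameters or other algorithms.

## Appendix

### A. Proof of Theorem 1

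Assumptions 1–3 hold throughout. The letter $c$ and the implied constants depend only on the constants in those assumptions and on the parameter sequences. Let $V_t=t^\theta$ and $\eta_t=t^{2\theta}$, and put

$$
h_t=t^{-\theta},\qquad \sigma_t=\theta t^{\theta-1},\qquad \lambda_t=h_{t+1}q_t,\qquad y_t=(x_t,\lambda_t)\in Z:=X\times\mathbb R^p_+,
$$

$$
\mathcal L(x,\lambda)=\frac{f(x)-f^*}{N}+\langle\lambda,\bar g(x)\rangle .
$$

Then $\mathcal L(x^*,\lambda)\le0\le\mathcal L(x,\lambda^*)$ on $Z$. On the $x$-space we use $2/N$ times the Euclidean inner product. We write $\Delta$ for the backward difference in $t$.

For a continuous convex function $\phi$ on a closed convex set, let $\operatorname{prox}_{h\phi}(y)$ minimize $\phi+\|\cdot-y\|^2/(2h)$ over that set. The minimizer $z$ is characterized by

$$
\phi(z)-\phi(z')\le\langle z-y,\,z'-z\rangle/h\quad\text{for all } z'. \tag{14}
$$

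Adding two such inequalities gives

$$
\|\operatorname{prox}_{h\phi}(y)-\operatorname{prox}_{h\tilde\phi}(y)\|\le h\operatorname{Lip}(\phi-\tilde\phi). \tag{15}
$$

We need four lemmas. The first also covers $\theta=1/2$.

**Lemma 2.** Let $\theta\in[1/2,1)$ and $\gamma_t\to0$. Then $\|\lambda_t\|\le c$, and

$$
x_t=\operatorname{prox}_{h_t\mathcal L(\cdot,\lambda_{t-1})}(x_{t-1})+O(h_t^2), \tag{16}
$$

$$
\lambda_t=\big[\lambda_{t-1}+h_t\big(\bar g(x_{t-1})+\gamma_{t-1}\mathbf 1-\sigma_t\lambda_{t-1}\big)\big]_++O(h_t^2). \tag{17}
$$

*Proof.* Sum the objectives that define the $x_{i,t}$ in (4) and divide by $NV_t$. This shows that $x_t$ is the proximal point of $x_{t-1}$, with step $h_t$, for the convex function $\mathcal L(\cdot,\lambda_{t-1})+e_t$, where

$$
e_t(x)=\frac{h_t}N\sum_i\langle\hat\mu_{i,t-1}-q_{t-1},\,g_i(x_i)\rangle .
$$

Lemma 1 gives $\operatorname{Lip}(e_t)\le ch_t$, so (16) follows from (15).

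Next, (14) with $z'=\hat x$, and (6) with $h_{t+1}\le h_t$, give

$$
\|x_t-\hat x\|^2\le\|x_{t-1}-\hat x\|^2+2h_t\langle\lambda_{t-1},\bar g(\hat x)-\bar g(x_t)\rangle+ch_t,
$$

$$
\|\lambda_t\|^2\le\|\lambda_{t-1}\|^2+2h_t\langle\lambda_{t-1},\bar g(x_t)+\gamma_{t-1}\mathbf 1\rangle+ch_t^2 .
$$

Let $\Phi_t=\|x_t-\hat x\|^2+\|\lambda_t\|^2$. Once $\gamma_{t-1}\le\epsilon/(2N)$, we obtain $\Delta\Phi_t\le h_t(c-\epsilon\|\lambda_{t-1}\|/N)$. Since $X$ is compact, $\Phi_t$ can increase only from below a fixed level, and then by at most $c$. Hence $\lambda_t$ is bounded, and $\|\Delta x_t\|\le ch_t$.

Finally,

$$
\lambda_t=\big[(h_{t+1}/h_t)\lambda_{t-1}+h_{t+1}(\bar g(x_t)+\gamma_{t-1}\mathbf 1)\big]_+ .
$$

Substituting $h_{t+1}/h_t=1-h_t\sigma_t+O(t^{-2})$, $h_{t+1}=h_t+O(h_t^2)$, and $\bar g(x_t)=\bar g(x_{t-1})+O(h_t)$ gives (17). ∎

For the rest of this subsection, assume (8). Then $\sigma_t\le t^{-r}\le c\gamma_t$, $\Delta\gamma_t=O(\gamma_t/t)$, and $\Delta^2\gamma_t=O(\gamma_t/t^2)$. Also $r\le\theta/2$, since $\theta/2$ is the mean of $2\theta-1$ and $1-\theta$.

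For $y=(x^0,\lambda^0)\in Z$, let $J_t(y)$ be the unique saddle point on $Z$ of

$$
\mathcal L(x,\lambda)+\gamma_t\langle\mathbf 1,\lambda\rangle-\frac{\sigma_t}2\|\lambda\|^2+\frac{\|x-x^0\|^2-\|\lambda-\lambda^0\|^2}{2h_t}.
$$

For $z=(x,\lambda)\in Z$, define a convex function of $z'=(x',\lambda')\in Z$ by

$$
\phi_t^z(z')=\mathcal L(x',\lambda)-\langle\bar g(x)+\gamma_t\mathbf 1-\sigma_t\lambda,\ \lambda'\rangle .
$$

The saddle point conditions say that $z=J_t(y)$ satisfies $z=\operatorname{prox}_{h_t\phi_t^z}(y)$. Thus, for all $z'\in Z$,

$$
\begin{aligned}
\Theta_t(z,z')&:=\phi_t^z(z)-\phi_t^z(z')\\
&=\mathcal L(x,\lambda')-\mathcal L(x',\lambda)+\langle\gamma_t\mathbf 1-\sigma_t\lambda,\lambda'-\lambda\rangle\\
&\le\langle z-y,\,z'-z\rangle/h_t .
\end{aligned} \tag{18}
$$

When the dual parts of $z$ and $\tilde z$ are bounded, we also have

$$
\operatorname{Lip}(\phi_t^z-\phi_k^{\tilde z})\le c\big(\|z-\tilde z\|+|\gamma_t-\gamma_k|+|\sigma_t-\sigma_k|\big). \tag{19}
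$$

The *reference trajectory from time $T\ge1$* is defined by $z_T=y_T$ and $z_t=J_t(z_{t-1})$ for $t>T$. Write $z_t=(\xi_t,\nu_t)$, and denote its velocity by $\zeta_t=(u_t,v_t)=\Delta z_t/h_t$.

**Lemma 3.** The reference trajectory from time $T$ satisfies $\|z_t-y_t\|\le cT^{-r}$ and $\|\nu_t\|+\|\zeta_t\|\le c$ for all $t>T$.

*Proof.* For any $z,z'\in Z$,

$$
\Theta_t(z,z')+\Theta_t(z',z)=\sigma_t\|\lambda-\lambda'\|^2\ge0 .
$$

Adding (18) for two inputs therefore shows that $J_t$ is nonexpansive. For $z=J_t(y)$ we also obtain

$$
\|z-y\|^2/h_t\le-\Theta_t(z,y)\le\Theta_t(y,z)\le\operatorname{Lip}(\phi_t^y)\|z-y\|.
$$

Hence $\|J_t(y)-y\|\le ch_t$ whenever the dual part of $y$ is bounded.

By (15) and (19), $J_t(y_{t-1})$ is therefore within $ch_t^2$ of $\operatorname{prox}_{h_t\phi_t^{y_{t-1}}}(y_{t-1})$. The same holds for $y_t$, by Lemma 2 and $\Delta\gamma_t=O(h_t)$. Nonexpansiveness now gives

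$$
\|z_t-y_t\|\le c\sum_{k>T}h_k^2\le cT^{1-2\theta}\le cT^{-r}.
$$

This bounds $\nu_t$, and hence $\zeta_t$. ∎

The next lemma shows that dual friction slows both variables.

**Lemma 4.** Let $P_t=t^{\theta/2}\|\zeta_t\|$ along the reference trajectory from time $T$. For every $s>T$,

$$
\max_{s\le t\le4s}P_t\le P_s+c\,s^{\theta/2-r}\ln^{\kappa/2}s .
$$

*Proof.* Put $b_t=\gamma_t\mathbf 1-\sigma_t\nu_t$ and $\ell_t=\mathcal L(\xi_t,\nu_t)$, and let $t>s$. Add (18) at time $t$ with $z'=z_{t-1}$ to (18) at time $t-1$ with $z'=z_t$. The result is $\langle\Delta\zeta_t,\zeta_t\rangle\le\langle\Delta b_t,v_t\rangle$. Since $h_t\sigma_t=\theta/t$,

$$
\Delta b_t=\Delta\gamma_t\mathbf 1-(\theta/t)v_t-(\Delta\sigma_t)\nu_{t-1}.
$$

Therefore

$$
\|\zeta_t\|^2-\|\zeta_{t-1}\|^2+\|\Delta v_t\|^2\le-\frac{2\theta}t\|v_t\|^2+2\Delta\gamma_t\langle\mathbf 1,v_t\rangle+ct^{\theta-2}\|\zeta_t\|. \tag{20}
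$$

Now add (18) at times $t$ and $t-1$, both with $z'=(\xi_{t-1},\nu_t)$. This gives $\Delta\ell_t\le h_t(\langle v_{t-1}-b_{t-1},v_t\rangle-\|u_t\|^2)$. Multiplying by $\sigma_t$, we obtain

$$
\sigma_t\Delta\ell_t\le\frac\theta t\big(\langle v_{t-1},v_t\rangle-\|u_t\|^2-\gamma_{t-1}\langle\mathbf 1,v_t\rangle\big)+ct^{\theta-2}\|\zeta_t\|. \tag{21}
$$

By Young's inequality,

$$
\frac\theta t\langle v_{t-1},v_t\rangle\le\frac\theta t\|v_t\|^2+\|\Delta v_t\|^2+t^{-2}\|v_t\|^2 .
$$

Adding (20) and (21), and using $\|\zeta_t\|\le c$, thus gives

$$
\Big(1+\frac\theta t\Big)\|\zeta_t\|^2-\|\zeta_{t-1}\|^2\le-\sigma_t\Delta\ell_t+\Big(2\Delta\gamma_t-\frac{\theta\gamma_{t-1}}t\Big)\langle\mathbf 1,v_t\rangle+ct^{\theta-2}\|\zeta_t\|.
$$

Multiply by $(t-1)^\theta$ and use $(t-1)^\theta(1+\theta/t)=t^\theta+O(t^{\theta-2})$. Then

$$
P_t^2-P_{t-1}^2\le-\alpha_t\Delta\ell_t+\alpha_t'\langle\mathbf 1,\Delta\nu_t\rangle+ct^{2\theta-2}\|\zeta_t\|, \tag{22}
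$$

where

$$
\alpha_t=(t-1)^\theta\sigma_t,\qquad \alpha_t'=(t-1)^\theta t^\theta\big(2\Delta\gamma_t-\theta\gamma_{t-1}/t\big).
$$

On $(s,4s]$, the magnitude and total variation of $\alpha_t$ are $O(s^{2\theta-1})$. Those of $\alpha_t'$ are $O(s^{2\theta-1}\gamma_s)$.

Taking $z'=(x^*,\nu_t)$ and $z'=(\xi_t,\lambda^*)$ in (18) shows that $|\ell_t|\le c(\|\zeta_t\|+\gamma_t)$ for every $t>T$. Let $\bar P=\max_{s\le t\le4s}P_t$. Summing (22) by parts, up to the time at which this maximum is attained, gives

$$
\bar P^2\le P_s^2+cs^{2\theta-1}\big(s^{-\theta/2}\bar P+\gamma_s\big)\le P_s^2+cs^{\theta/2-r}\bar P+cs^{\theta-2r}\ln^\kappa s .
$$

The last step uses $\theta-1\le-r$. Solving this quadratic inequality proves the lemma. ∎

The final lemma recovers speed from displacement, with a factor close to one.

**Lemma 5.** There is a constant $\tau_0>0$ with the following property. If $E>T$ and $\tau:=\sum_{t=T+1}^Eh_t\le\tau_0$, then the reference trajectory from time $T$ satisfies

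$$
\min_{T<t\le E}\|\zeta_t\|\le(1+c\tau)\frac{\|z_E-z_T\|}\tau+cT^{-r}.
$$

*Proof.* Write $\phi_t=\phi_t^{z_t}$. By (18), $\phi_k(z_{k-1})-\phi_k(z_k)\ge h_k\|\zeta_k\|^2$. For $j>T$ we have $|\Delta\gamma_j|+|\Delta\sigma_j|\le c/j\le ch_jT^{-r}$. Hence (19) gives, for $T<t<k\le E$,

$$
\operatorname{Lip}(\phi_t-\phi_k)\le c\sum_{j=t+1}^kh_j(\|\zeta_j\|+T^{-r}).
$$

Use (18), telescope $\phi_t$ along the trajectory, and apply Cauchy–Schwarz:

$$
\begin{aligned}
\langle\zeta_t,z_E-z_t\rangle&\ge\phi_t(z_t)-\phi_t(z_E)\\
&\ge\sum_{k=t+1}^Eh_k\|\zeta_k\|^2-c\Big(\sum_{k=t+1}^Eh_k(\|\zeta_k\|+T^{-r})\Big)^2\\
&\ge(1-c\tau)\sum_{k=t+1}^Eh_k\|\zeta_k\|^2-c\tau^2T^{-2r}.
\end{aligned}
$$

Insert this into the identity

$$
\|z_E-z_T\|^2=\sum_{t=T+1}^E\big(h_t^2\|\zeta_t\|^2+2h_t\langle\zeta_t,z_E-z_t\rangle\big).
$$

Since $\sum_t h_t^2+2\sum_{t<k}h_th_k=\tau^2$, for $c\tau\le1/2$ we obtain

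$$
\|z_E-z_T\|^2\ge(1-c\tau)\tau^2\min_{T<t\le E}\|\zeta_t\|^2-c\tau^3T^{-2r}.
$$

Rearranging proves the lemma. ∎

We now prove the theorem. Let $z^k$ be the reference trajectory from time $2^k$, with velocity $\zeta^k$, and set

$$
H_k=\max_{2^{k+1}\le t\le2^{k+2}}t^{\theta/2}\|\zeta_t^k\|.
$$

Let $T=2^{k+1}$ and $T<E\le2T$, with $\tau=\sum_{t=T+1}^Eh_t\le\min\{\tau_0,1\}$. By Lemma 3, both $z^k$ and $z^{k+1}$ stay within $cT^{-r}$ of $y$. Thus

$$
\|z_E^{k+1}-z_T^{k+1}\|\le\tau T^{-\theta/2}H_k+cT^{-r}.
$$

Also $E-T\le\tau(2T)^\theta$, so $(E/T)^{\theta/2}\le1+2\tau$.

Apply Lemma 5 to $z^{k+1}$, and let $s\in(T,E]$ attain the minimum. Then apply Lemma 4 at $s$, noting that $[2T,4T]\subset[s,4s]$. For a fixed constant $c_1$, this gives

$$
H_{k+1}\le(1+c_1\tau)H_k+cT^{\theta/2-r}\big(\tau^{-1}+k^{\kappa/2}\big). \tag{23}
$$

For all large $k$, we can choose $E$ so that $1/(2c_1k)\le\tau\le1/(c_1k)$. This is possible because $kh_T\to0$ and $\sum_{t=T+1}^{2T}h_t\to\infty$. Put $G_k=2^{-k(\theta/2-r)}H_k$. Since $r\le\theta/2$ and $\kappa>2$, (23) yields

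$$
\frac{G_{k+1}}{k+1}\le\frac{G_k}k+ck^{\kappa/2-1}.
$$

Lemma 3 bounds the initial terms, so $G_k\le ck^{1+\kappa/2}$. Consequently, for $2^{k+1}\le t\le2^{k+2}$,

$$
\|\zeta_t^k\|+\|z_t^k-y_t\|+\sigma_t\le ct^{-r}\ln^{1+\kappa/2}t=o(\gamma_t). \tag{24}
$$

Write $z_t^k=(\xi_t,\nu_t)$ and $\zeta_t^k=(u_t,v_t)$.

- *Proof of (9).* In (18), take $x'=\xi_t$ and let $\lambda'$ be $\nu_t$ plus a coordinate vector. This gives $\bar g(\xi_t)\le-\gamma_t\mathbf 1+\sigma_t\nu_t+v_t$. By (24) and Lipschitz continuity, $\bar g(x_t)\le-(1-o(1))\gamma_t\mathbf 1$.
- *Proof of (10).* Take $z'=(x^*,\mathbf 0)$ in (18). Since $\mathcal L(x^*,\nu_t)\le0$, we obtain $(f(\xi_t)-f^*)/N\le\gamma_t\langle\mathbf 1,\nu_t\rangle+c\|\zeta_t^k\|$. The upper bound follows from (24). The lower bound follows from feasibility. ∎

### B. Proof of Theorem 2

Write $\omega_t=1/(2\eta_t)$. The first lemma holds for arbitrary positive parameters.

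**Lemma 6.** Consider $\mathcal P(b)$. Fix admissible weights $w_0,\dots,w_{s-1}$, an integer $n\ge2$, and $\rho\in(0,1/2]$. Suppose that every admissible continuation satisfies $|x_t|\le\rho$ and $m_t\ge2$ for $s\le t\le s+n$. Then

$$
\sum_{t=s+2}^{s+n}\omega_t\le250\rho\ln n+n^{-2}. \tag{25}
$$

*Proof.* Let $\delta_t=\hat\mu_{1,t}-m_t=(1-2w_t)(\mu_{1,t}-m_t)$. Choose $w_s=1/2$, so that $\delta_s=0$. If $\delta_{t-1}\in[0,1/4]$ and $s<t\le s+n$, the hypotheses exclude truncation in (4) and (5). Hence

$$
x_t=x_{t-1}+\omega_t(bV_t-m_{t-1}-\delta_{t-1}),\qquad m_t=m_{t-1}+x_t/2+\gamma_t. \tag{26}
$$

Moreover, $\mu_{1,t}-m_t=\delta_{t-1}+1+x_t/2\ge1/2$. So any $\delta_t\in[0,1/4]$ is produced by some $w_t\in[1/4,1/2]$. We may therefore treat $\delta_{s+1},\dots,\delta_{s+n-1}$ as free inputs in $[0,1/4]$.

The states $(x_t,m_t)$ reachable with these inputs form a compact convex set. Let $A_t$ be its area and $M_t$ its width in the $m$-direction. The set lies in the strip $|x|\le\rho$, so $M_t\le M_{t-1}+\rho$ and

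$$
A_t\le2\rho M_t\le 2n\rho^2\le n .
$$

For $t\ge s+2$, a step of (26) applies a shear in the $x$-direction, adds a segment of length $\omega_t/4$ in that direction, and applies a shear in the $m$-direction. The segment must fit in the strip, so $\omega_t\le8\rho$. Shears and translations preserve area, so

$$
A_t=A_{t-1}+\frac{\omega_t}4M_{t-1}\ge\Big(1+\frac{\omega_t}{8\rho}\Big)A_{t-1}\ge e^{\omega_t/(16\rho)}A_{t-1}. \tag{27}
$$

It remains to find an initial lower bound on the area. Call $t\in[s+2,s+n]$ *heavy* if $\omega_t\ge n^{-3}$. The other indices contribute at most $n^{-2}$ to (25). If at most one index is heavy, (25) follows. Otherwise let $j<k$ be the first two heavy indices.

Compare two input sequences that differ only in having $\delta_{j-1}=0$ and $\delta_{j-1}=1/4$. The difference of their states satisfies $\tilde x_j=\omega_j/4$ and $\tilde m_j=\omega_j/8$, and afterwards

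$$
\tilde x_t=\tilde x_{t-1}-\omega_t\tilde m_{t-1},\qquad \tilde m_t=\tilde m_{t-1}+\tilde x_t/2 .
$$

For $j\le t<k$, induction gives $0\le\tilde x_t\le\tilde x_j$ and $\tilde m_j\le\tilde m_t\le n\tilde x_j$. Indeed, under these bounds the total decrease of $\tilde x$ is at most $n\cdot n^{-3}\cdot n\tilde x_j<\tilde x_j$.

Thus $M_{k-1}\ge\omega_j/8$ and $A_k\ge n^{-6}/32$. By (27) and $A_{s+n}\le n$, the indices after $k$ contribute at most $16\rho\ln(32n^7)$ to (25). The indices $j$ and $k$ contribute at most $16\rho$. For $n\ge2$, these two bounds sum to less than $250\rho\ln n$. ∎

**Lemma 7.** Consider $\mathcal P(1)$ with $V_t=t^\theta$, $\eta_t=t^{2\theta}$, $\theta\in[1/2,1)$, and $\gamma_t\to0$. Let $\rho\in(0,1/4]$. Suppose that every network in some admissible family gives $x_t\le\rho/2$ for all $t\ge s_0$. Then there is $s$ such that every network in the family gives $|x_t|\le\rho$ and $m_t\ge2$ for all $t\ge s$.

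*Proof.* All estimates below are uniform over the family. By Lemma 2, the vector $\psi_t=(x_t,\lambda_t-1)$ is bounded. Writing $\psi_{t-1}=(x,l)$, (16) and (17) give

$$
\psi_t-\psi_{t-1}=\frac{h_t}2(-\chi_1l,\ \chi_2x)+o(h_t),
$$

where $\chi_1,\chi_2\in[0,1]$ account for the projections.

For large $t$, the case $\chi_1<1$ requires $x=-1+o(1)$ and $l>0$, because $x\le\rho/2$. The case $\chi_2<1$ requires $l=-1+o(1)$. These cases exclude each other, so

$$
\chi_2x^2+\chi_1l^2\ge\min\{\|\psi_{t-1}\|^2,\,1/2\}.
$$

Hence, whenever $\|\psi_{t-1}\|\ge\rho/2$, the polar angle increases by between $c'h_t$ and $ch_t$, for a constant $c'>0$. If also $\|\psi_{t-1}\|\le1/2$, then $\chi_1=\chi_2=1$ and the norm changes by $o(h_t)$. If $\|\psi_{t-1}\|>1/2$, then $\|\psi_t\|\ge\rho$.

Suppose $\|\psi_t\|\ge\rho$ at a sufficiently late time. Follow the trajectory until the subsequent stepsizes first sum to more than $2\pi/c'$. The norm stays above $\rho-o(1)$, while the angle makes a full turn in increments of size $o(1)$. At some step the first coordinate is therefore at least $\rho-o(1)>\rho/2$, a contradiction.

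So $\|\psi_t\|<\rho$ for all large $t$. This gives $|x_t|\le\rho$ and $m_t\ge q_t\ge\frac34V_{t+1}\ge2$. ∎

To prove Theorem 2, take $\theta=1/2$ and $\rho=10^{-3}$, and fix any admissible weights $w_0,\dots,w_{s_0-1}$. Suppose that all admissible continuations have $x_t\le\rho/2$ for every $t>s_0$. By Lemma 7, there is $s>s_0$ such that, after any extension of the weights to $w_{s-1}$, Lemma 6 applies for every $n\ge2$. It gives

$$
\sum_{t=s+2}^{s+n}\frac1{2t}\le\frac14\ln n+n^{-2},
$$

which is false for large $n$.

Thus every finite admissible sequence of weights has a finite extension that produces $g(x_t)=x_t>1/2000$ at a later time. Repeating this extension defines the required network. ∎

### C. Proof of Theorem 3

On $\mathcal P(1)$ and $\mathcal P(2)$, every admissible network gives $|x_t|\le\mathrm{err}_t$. Put $S_t=\sum_{k=1}^t\omega_kV_k$. On $\mathcal P_0(b)$ we have $x_t=\min\{1,bS_t\}$, and the objective error is $b(1-x_t)$. Choosing $b=\min\{1,1/(2S_t)\}$ gives

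$$
\mathrm{err}_t\ge\min\{1/2,\ 1/(4S_t)\}. \tag{28}
$$

*Proof of (12).* Suppose $\mathrm{err}_t\le c_0(t\ln t)^{-1/3}$ for all large $t$. In this proof, $c$ denotes an absolute constant, while "large" may depend on $c_0$ and the parameter sequences. We will bound $S_t$ from above and contradict (28).

Run $\mathcal P(2)$ and $\mathcal P(1)$ on the network $w_t\equiv1/20$, and mark the run of $\mathcal P(1)$ with primes. For large $t$,

$$
\mu_{1,t}\ge\tfrac{19}{20}\mu_{1,t-1}+\tfrac12 .
$$

Hence $\liminf\mu_{1,t}\ge10$, and $m_t\ge4$ for large $t$. Let $d_t=[q_t-q_t']_+$. By (6) and (7),

$$
d_t\le m_t,\qquad d_t\le d_{t-1}+\mathrm{err}_t. \tag{29}
$$

Fix a large $T$ and put $\rho=c_0(T\ln T)^{-1/3}$. Then $\mathrm{err}_t\le\rho$ for $t\ge T$, and (29) gives $d_s\le cT\rho$ for $s\le2T$. After time $T$, both decisions are interior points of $[-1,1]$. Subtracting their updates and using (7) gives

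$$
\Delta(x_t-x_t')=\omega_t\big(V_t-\hat\mu_{1,t-1}+\hat\mu_{1,t-1}'\big)\ge\omega_t(V_t-d_{t-1}-2D).
$$

The buffer cancels in this difference, and $D$ is an absolute constant here. Summing, we obtain

$$
\sum_{t=T+2}^{2T+1}\omega_tV_t\le4\rho+\sum_{t=T+2}^{2T+1}\omega_t(d_{t-1}+2D). \tag{30}
$$

Cover $[T+2,2T+1]$ by consecutive blocks as follows. Start with $s=T$. Set $n=\lfloor\max\{4,d_s\}/\rho\rfloor$, take the block $[s+2,s+n]$, and replace $s$ by $s+n-1$. Stop once the interval is covered. Each block has $2/\rho\le n\le cT$, and the values of $n$ sum to at most $cT$.

For one block, keep the weights $1/20$ before time $s$ and consider any admissible continuation on $\mathcal P(2)$. By (5), $m_t\ge m_{t-1}-\rho/2$. Since $n\rho\le m_s$, it follows that $m_t\ge m_s/2\ge2$ for $s\le t\le s+n$. Thus Lemma 6 applies.

On the original two runs, (29) gives $d_{t-1}+2D\le cn\rho$ throughout the block. The block therefore contributes at most

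$$
cn\rho\,(250\rho\ln n+n^{-2})\le cn\rho^2\ln T
$$

to the right side of (30). Adding the blocks yields

$$
\sum_{t=T+2}^{2T+1}\omega_tV_t\le cT\rho^2\ln T=c\,c_0^2(T\ln T)^{1/3}.
$$

Summing over dyadic $T$ gives $S_t\le c\,c_0^2(t\ln t)^{1/3}$ for large $t$. Together with (28), this forces $4c\,c_0^3\ge1$. A sufficiently small absolute constant $c_0$ therefore gives a contradiction.

*Proof of (13).* Suppose $\mathrm{err}_t=o(t^{-r}/\ln t)$. If $r=1-\theta$, this contradicts (28), because $S_t=O(t^{1-\theta})$.

If $r=2\theta-1$, Lemma 7 shows that on $\mathcal P(1)$ all admissible networks have $m_t\ge2$ from a common time onward. Apply Lemma 6 with $s=n=T$ and $\rho=\max_{T\le t\le2T}\mathrm{err}_t$. The left side of (25) is of order $T^{1-2\theta}=T^{-r}$, while the right side is $o(T^{-r})$. This is again a contradiction. ∎
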